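# On the Extremality of the Gaussian Information Bottleneck Curve under Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $X,Y$ be random vectors of dimensions $n_x,n_y$. Their information curve records how much a compressed version $T$ of $X$ can reveal about $Y$:

$$R(I_x)=\sup\{I(T;Y):\ T\to X\to Y,\ I(T;X)\le I_x\}.\tag{1}$$

Globerson and Tishby [1], extending a scalar result of Berger and Zamir [2], showed that Gaussian encoders are optimal when $X,Y$ are jointly Gaussian. The curve is then an explicit function $R^G_\lambda(I_x)$ of the eigenvalues $\lambda_i$ of $\Sigma_{y|x}\Sigma_y^{-1}$, computed in [3]. Their proof applies the entropy power inequality to a linear relation between $X$ and $Y$ with independent noise, and a general source has no such relation.

Here we optimize over the source as well as the encoder. We show that $R^G_\lambda$ is the highest information curve in large classes of non-Gaussian sources, defined by bounds on the curvature of the log-density. The sources have the form

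$$p(x,y)\propto f(x)\,g(y)\,e^{-H(x,y)},\tag{2}$$

where $H$ is $C^2$ on $\mathbb R^{n_x+n_y}$ and $f,g\ge0$ are log-concave, for example indicators of convex sets. Fix $0<\lambda_1\le\dots\le\lambda_{n_y}\le1$ with $\lambda_1<1$. Let $\Lambda=\operatorname{diag}(\lambda_i)$, and let $M=\nabla^2_{xy}H$ be the $n_x\times n_y$ mixed Hessian. We consider two conditions, each required at every $(x,y)$.

**Condition A.** $\ \nabla^2_{xx}H\succeq I,\quad \nabla^2_{yy}H\succeq I,\quad M^TM\preceq I-\Lambda$.

**Condition B.** $\ \nabla^2H\succeq\begin{pmatrix}0&0\\0&\Lambda\end{pmatrix},\quad \nabla^2_{yy}H\preceq I$.

The identity matrices are a normalization, since $R$ is unchanged by invertible affine maps of $X$ and of $Y$. Such maps bring any nondegenerate Gaussian pair to the form

$$H=\tfrac12|x|^2+\tfrac12|y|^2-\sum_i\sqrt{1-\lambda_i}\,x_iy_i,\tag{3}$$

which satisfies both conditions with its own eigenvalues.

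**Theorem 1** *Under Condition A, $R(I_x)\le R^G_\lambda(I_x)$ for all $I_x$.*

*Moreover, fix $0<I_x<\infty$, and let $k$ be the number of coordinates used by the optimal Gaussian encoder at this rate. Equality holds at $I_x$ if and only if, after an orthogonal transformation of $X$, the pairs $(X_i,Y_i)$, $i\le k$, are Gaussian with correlations $\sqrt{1-\lambda_i}$, independent of each other and of the remaining coordinates.*

Condition B requires no strict convexity in $x$. After rescaling, it covers every density $e^{-H}$ with $\alpha I\preceq\nabla^2H\preceq\beta I$ and $0<\alpha<\beta$, with $\lambda_i=\alpha/\beta$. For this class we obtain an inequality of entropy power type, although no additive structure is present.

**Theorem 2** *Assume Condition B, and let $n$ be the number of $\lambda_i$ smaller than one. Every chain $T\to X\to Y$ satisfies*

$$e^{-\frac2nI(T;Y)}\ \ge\ \lambda_1+(1-\lambda_1)\,e^{-\frac2nI(T;X)}.\tag{4}$$

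*Thus $R\le R^G_\lambda$ when $\lambda_1=\dots=\lambda_n$, and in particular when $Y$ is scalar. For arbitrary eigenvalues, $R\le R^G_{\lambda'}$, where $\frac{1-\lambda_i'}{\lambda_i'}=\frac{e}{e-1}\cdot\frac{1-\lambda_i}{\lambda_i}$.*

The last bound loses less than 2 dB in each signal to noise ratio. We do not know whether this loss can be removed under Condition B when the eigenvalues differ.

Theorem 1 also settles which ways of selecting Gaussian data can never add information.

**Corollary 1** *Reweighting a nondegenerate Gaussian pair by $f(x)g(y)$, with $f,g$ log-concave, does not raise its information curve at any rate. In particular, conditioning on a product of convex sets of positive probability does not increase $I(X;Y)$. Conversely, let $f\ge0$ be bounded, continuous and not identically zero. If reweighting by $f(x)$ increases $I(X;Y)$ for no nondegenerate Gaussian pair, then $f$ is log-concave.*

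For non-Gaussian sources, Painsky and Tishby [4] used the Gaussian curve to obtain lower bounds. Nonlinear upper bounds are known for additive noise channels [5]. Hypotheses resembling Condition A [6], Condition B [7], or log-concavity of the input to a Gaussian channel [8] have been used to prove contraction of relative entropy. Such contraction bounds $R$ by a straight line through the origin. Theorem 1 gives the whole curve, with its dependence on every eigenvalue and its equality cases.

Our proofs pass through the Fisher information that $T$ carries about $Y$, as was done for Gaussian sources in [9]. One step bounds $I(T;Y)$ by this matrix. For Gaussian $Y$ that is Efroimovich's inequality [10]. Aras et al. [11] gave a version for log-concave priors, which uses only the trace and is not tight for Gaussians. Lemma 3 is a tight matrix version for strongly log-concave priors. The other step bounds the Fisher information by the rate. Barnes and Özgür [12] gave a linear bound on its trace for sub-Gaussian scores, and Lemmas 4 and 5 give the exact nonlinear bounds needed here.

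Section 2 lists notations and tools, and Section 3 parametrizes $R^G_\lambda$. Section 4 expresses the problem through the score of $p(x|y)$. Sections 5 and 6 prove the theorems, and Section 7 proves the remaining lemmas.

## 2 Notations and known results

**Notation 1** *Logarithms are natural and $e_i$ is the $i$-th coordinate vector. We write $\rho_i=\sqrt{1-\lambda_i}$, $D=\operatorname{diag}(\rho_i)$ and $\gamma_i=(1-\lambda_i)/\lambda_i$.*

**Notation 2** *For $K\succ0$, a density is $K$-log-concave if it equals $e^{-z^TKz/2}$ times a log-concave function.*

The Brenier map between two distributions is the gradient of a convex function that carries the first to the second. Besides the Prékopa–Leindler inequality, we use four known results.

**(F1)** *Caffarelli's theorem* [13], in the form stated in [14]. The Brenier map $\varphi$ from $\mathcal N(0,K^{-1})$ to a $K$-log-concave distribution is 1-Lipschitz in the Euclidean norm. Thus $\nabla\varphi$ is symmetric and $0\preceq\nabla\varphi\preceq I$ almost everywhere. The matrix $K$ need not be a multiple of $I$. Densities that vanish somewhere are included by approximation.

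**(F2)** *The logarithmic Sobolev inequality* [15], in Euclidean form. A density $r$ on $\mathbb R^d$ with finite variance and Fisher information satisfies $2h(r)\ge d\log(2\pi e)+d-\int|\nabla r|^2/r$.

**(F3)** *McCann's change of variables* [16]. Let $\varphi$ be the Brenier map from the law of $X$ to another law, both with bounded, compactly supported densities. For $0\le\varepsilon\le1$,
$$h\big((1-\varepsilon)X+\varepsilon\varphi(X)\big)=h(X)+E\log\det\big((1-\varepsilon)I+\varepsilon\nabla\varphi(X)\big),$$
where the derivative $\nabla\varphi(X)$ exists and is positive definite almost surely.

**(F4)** *Borell's theorems* [17]. Log-concave probability measures are closed under weak limits. They are exactly the measures with a log-concave density on the affine hull of their support.

## 3 The structure of $R^G_\lambda(I_x)$

For $\kappa\in[0,1)^{n_y}$ define

$$a(\kappa)=\tfrac12\sum_i\log(1+\gamma_i\kappa_i),\qquad b(\kappa)=-\tfrac12\sum_i\log(1-\kappa_i).$$

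For the source (3), these are $I(T;Y)$ and $I(T;X|Y)$ when $T_i$ is $X_i$ plus Gaussian noise of variance $1/\kappa_i-1$. The Gaussian curve is

$$R^G_\lambda(I_x)=\max\{a(\kappa):\ a(\kappa)+b(\kappa)\le I_x\}.\tag{5}$$

Indeed, substitute $r_i=\frac12\log\frac{1+\gamma_i\kappa_i}{1-\kappa_i}$. The constraint becomes $\sum r_i\le I_x$, and the objective becomes $-\frac12\sum\log(\lambda_i+(1-\lambda_i)e^{-2r_i})$. Each term with $\lambda_i<1$ is strictly increasing and strictly concave. So the maximizer $\kappa^*$ is unique, and is given by $r_i=\frac12\log^+(\gamma_i/\omega)$, with $\omega$ chosen to make $\sum r_i=I_x$. If $k\ge1$ coordinates have $\kappa_i^*>0$, then

$$R^G_\lambda(I_x)=-\frac k2\log\Big(\prod_{i\le k}\lambda_i^{1/k}+e^{-2I_x/k}\prod_{i\le k}(1-\lambda_i)^{1/k}\Big),\tag{6}$$

which is the formula of [1, 3]. This is the $k$ of Theorem 1.

**Lemma 1** *If $0\le\alpha\le a(\kappa)$ and $\beta\ge b(\kappa)$, then $\alpha\le R^G_\lambda(\alpha+\beta)$. In case of equality, $\kappa$ is the maximizer at rate $\alpha+\beta$, and $\alpha=a(\kappa)$, $\beta=b(\kappa)$.*

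**Proof:** Choose $\theta\in[0,1]$ with $a(\theta\kappa)=\alpha$. Since $b(\theta\kappa)\le\beta$, the point $\theta\kappa$ is feasible at rate $\alpha+\beta$. In case of equality it is the maximizer and uses the whole rate. Then $b(\theta\kappa)=\beta\ge b(\kappa)$, so $\theta\kappa=\kappa$. □

## 4 Score representation

The information $I(T;Y)$ is the supremum of its values over finite quantizations of $T$, and quantizing does not increase $I(T;X)$. We therefore assume throughout that $T$ takes finitely many values, each with positive probability.

For every $y\in\mathbb R^{n_y}$ put
$$Z(y)=\int f(x)e^{-H(x,y)}dx,\qquad p(x|y)=f(x)e^{-H(x,y)}/Z(y).$$

**Lemma 2** *Under either condition, $Z(y)$ and $\int p(t|x)f(x)e^{-H(x,y)}dx$ are finite, positive and $C^1$ in $y$, and may be differentiated under the integral sign. If $\rho_i=0$, then $\partial_{y_i}H$ does not depend on $x$.*

Hence the score can be written as

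$$-\nabla_yH(x,y)-\nabla\log Z(y)=D\,s(x,y),\tag{7}$$

where $E[s(X,y)|Y=y]=0$, and $s_i=0$ when $\rho_i=0$. Let $Q(y)$ be the part of the covariance of $s$ that is explained by $T$, and let $\kappa$ be its average diagonal:

$$u=E[s(X,Y)|T,Y],\qquad Q(y)=E[uu^T|Y=y],\qquad \kappa_i=E\,Q_{ii}(Y).$$

Differentiating $p(t|y)=\int p(t|x)p(x|y)dx$ gives $\nabla_y\log p(T|Y)=Du$. The Fisher information matrix of $T$ about $y$ is therefore

$$J(y)=\sum_t\frac{\nabla p(t|y)\nabla p(t|y)^T}{p(t|y)}=DQ(y)D.\tag{8}$$

The next lemma bounds $I(T;Y)$ through $\bar J=EJ(Y)$. A Euclidean contraction controls only the trace of a Fisher matrix. We apply (F1) in a metric $P$, and then choose $P$ to suit the encoder.

**Lemma 3** *Let $Y$ be $\Lambda$-log-concave, and let $p(t|y)$ be positive and $C^1$ with $J$ bounded. Given $P\succ0$, let $G\sim\mathcal N(0,P^{1/2}\Lambda^{-1}P^{1/2})$, and write $P^{1/2}Y=\varphi(G)$ with $\varphi$ the Brenier map. Then*

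$$2I(T;Y)\le\log\det(\Lambda^{-1}P)+\operatorname{tr}\big(P^{-1}(\Lambda+\bar J)\big)-n_y-\Delta,\tag{9}$$

*where*
$$\Delta=E\operatorname{tr}\big[(I-\nabla\varphi(G)^2)\,P^{-1/2}J(Y)P^{-1/2}\big]\ge0 .$$
*In particular, $I(T;Y)\le\frac12\log\det(I+\Lambda^{-1}\bar J)$.*

Whenever the lemma applies, the choice $P=\operatorname{diag}(\lambda_i+\rho_i^2\kappa_i)$ gives

$$I(T;Y)\le a(\kappa).\tag{10}$$

By Lemma 1, it remains to check that $Y$ is $\Lambda$-log-concave and to compare $I(T;X|Y)$ with $b(\kappa)$.

## 5 Proof of Theorem 1

### 5.1 The inequality

Write $\ell(Q)=-\frac12\log\det(I-Q)$. This function is strictly convex on $\{Q\prec I\}$.

**Lemma 4** *Let $X$ be $I$-log-concave, and let $s$ be a 1-Lipschitz map into $\mathbb R^n$ with $Es(X)=0$. Then $Ee^{\langle z,s(X)\rangle}\le e^{|z|^2/2}$ for all $z$. For every finite $T$, the covariance $Q$ of $E[s(X)|T]$ satisfies $Q\prec I$ and $I(T;X)\ge\ell(Q)$.*

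Assume Condition A and fix $y$. The density $p(x|y)$ is $I$-log-concave, and $M^TM\preceq D^2$ makes $s(\cdot,y)$ 1-Lipschitz. So Lemma 4 applies to each conditional distribution. In particular, $J$ is bounded. Averaging over $y$, and using Jensen's and Hadamard's inequalities, we get

$$I(T;X|Y)\ge E\,\ell(Q(Y))\ge\ell(EQ(Y))\ge b(\kappa).\tag{11}$$

Next, $\nabla^2_{yy}H\succeq I$ and the exponential bound of Lemma 4 give

$$\begin{aligned}\frac{Z(y+z)}{Z(y)}&=E\big[e^{H(X,y)-H(X,y+z)}\,\big|\,Y=y\big]\\&\le e^{\langle z,\nabla\log Z(y)\rangle-|z|^2/2}\,E\big[e^{\langle Dz,\,s(X,y)\rangle}\,\big|\,Y=y\big]\\&\le e^{\langle z,\nabla\log Z(y)\rangle-z^T\Lambda z/2}.\end{aligned}\tag{12}$$

Thus $U(y)=-\log Z(y)-\frac12y^T\Lambda y$ is convex. The density of $Y$ is proportional to $gZ$, so it is $\Lambda$-log-concave and (10) holds. Since $I(T;X)=I(T;Y)+I(T;X|Y)$, Lemma 1 yields $I(T;Y)\le R^G_\lambda(I(T;X))$.

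### 5.2 The case of equality

If the source splits as stated, the Gaussian encoder on the first $k$ coordinates attains the bound. For the converse we use two observations. The first is the splitting mechanism of [18].

**(a)** Let $\varphi$ be as in (F1), let $G\sim\mathcal N(0,K^{-1})$, and suppose $\nabla\varphi\,v=v$ almost everywhere for a unit eigenvector $v$ of $K$. Since $\nabla\varphi$ is symmetric, $\langle v,\varphi(G)\rangle-\langle v,G\rangle$ is constant, and the component of $\varphi(G)$ orthogonal to $v$ is independent of $\langle v,G\rangle$.

**(b)** A differentiable convex function on $\mathbb R^d$ that is affine on one full line has a constant derivative in that direction throughout $\mathbb R^d$. Indeed, every tangent plane lies below it on that line, and so has the same slope along the line.

Suppose that $I(T_j;X)\le I_x$ and $I(T_j;Y)\to\alpha:=R^G_\lambda(I_x)$. Let $Q_j,\kappa^j$ correspond to $T_j$, and put $Q^*=\operatorname{diag}(\kappa^*)$.

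*Step 1: $Q_j(Y)\to Q^*$ in probability.* By (11),
$$b(\kappa^j)\le E\ell(Q_j(Y))\le I_x-I(T_j;Y).$$
So the $\kappa^j$ stay in a compact subset of $[0,1)^{n_y}$. Every limit point satisfies $b(\kappa)\le I_x-\alpha$ and, by (10), $a(\kappa)\ge\alpha$. Lemma 1 gives $\kappa^j\to\kappa^*$ and $E\ell(Q_j(Y))\to\ell(Q^*)$. Because $\nabla\ell(Q^*)$ is diagonal,
$$E\big[\ell(Q_j(Y))-\ell(Q^*)-\langle\nabla\ell(Q^*),Q_j(Y)-Q^*\rangle\big]\to0.$$
Strict convexity proves the claim.

*Step 2: $Y$ splits.* Apply (9) with the fixed diagonal matrix $P=\Lambda+D^2Q^*$, so that $\varphi$ does not depend on $j$. The terms preceding $\Delta$ tend to $2\alpha$, hence $\Delta\to0$. By Step 1 and bounded convergence,
$$\sum_{i\le k}\frac{\rho_i^2\kappa_i^*}{P_{ii}}\,E\big(1-|\nabla\varphi(G)e_i|^2\big)=0.$$
Fix $i\le k$. Since $0\preceq\nabla\varphi\preceq I$, we get $\nabla\varphi\,e_i=e_i$ almost everywhere. By (a), $Y_i$ is Gaussian with variance $1/\lambda_i$ and is independent of the other coordinates of $Y$.

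Consequently $U-\log g$ is finite and affine on some full line in direction $e_i$. Both $U$ and $-\log g$ are convex, so $U$ is affine on this line. By (b), $\partial_iU$ is constant. It follows that $g(y)$ is, almost everywhere, an exponential $e^{cy_i}$ times a function of the other coordinates.

*Step 3: $X$ splits.* Since $\partial_iU$ is constant, both inequalities in (12) are equalities for $z=\tau e_i$, for all $\tau$ and $y$. Let $\Omega$ be the interior of $\{f>0\}$. The first equality says that, for $x\in\Omega$, the convex function $y\mapsto H(x,y)-|y|^2/2$ is affine in direction $e_i$. By (b),

$$\partial_{y_i}H(x,y)=y_i-m_i(x),\qquad x\in\Omega,\tag{13}$$

for some function $m_i$. The second equality says that $s_i(X,y)$ has conditional variance one.

Let $\varphi_y$ be the Brenier map from $\mathcal N(0,I)$ to $p(x|y)$. The function $s_i(\varphi_y(\cdot),y)$ is 1-Lipschitz with variance one, so it attains equality in the Gaussian Poincaré inequality. It is therefore affine, with a unit gradient $v_i=\nabla\varphi_y\nabla_xs_i$. As $|\nabla_xs_i|\le1$ and $0\preceq\nabla\varphi_y\preceq I$, this forces
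$$\nabla_xs_i=v_i\ \text{ on }\Omega,\qquad\nabla\varphi_y\,v_i=v_i\ \text{ almost everywhere}.$$
By (7) and (13), $\nabla m_i=\rho_iv_i$, so $v_i$ does not depend on $y$. By (a), under $p(x|y)$ the variable $\langle v_i,X\rangle$ is Gaussian with variance one and is independent of the orthogonal component of $X$.

*Step 4: the pair splits.* On $\Omega\times\mathbb R^{n_y}$ we have $Me_i=-\rho_iv_i$. The positive semidefinite matrix $D^2-M^TM$ thus has zero $i$-th diagonal entry, so its $i$-th row vanishes. This means $\langle v_i,Me_l\rangle=0$ for $l\ne i$. In particular $v_1,\dots,v_k$ are orthonormal, and we take them as the first coordinate vectors for $x$. For each $i\le k$ we now know that:

- $f(x)e^{-H(x,0)}$ has a Gaussian factor of variance one in $x_i$;
- $H(x,y)-H(x,0)$ has $x_i$-derivative $-\rho_iy_i$ and $y_i$-derivative $y_i-\rho_ix_i+\text{const}$;
- $g$ has an exponential factor in $y_i$.

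Hence $p(x,y)$ equals $\exp\big(-\frac12\sum_{i\le k}(x_i^2+y_i^2-2\rho_ix_iy_i)+\text{linear terms}\big)$ times a function of the remaining coordinates. This is the stated splitting. □

### 5.3 Proof of Corollary 1

An independent pair stays independent under the reweighting. For a dependent pair, apply Theorem 1 to (3). Letting $I_x\to\infty$ gives the statement about $I(X;Y)$.

For the converse, take $X\sim\mathcal N(m,\sigma^2I)$ and $Y=\varepsilon\langle v,X\rangle+N$, with $N$ an independent standard normal variable. Reweighting by $f$ leaves this channel unchanged and gives $X$ some covariance $C$. For any input of finite variance, $I(X;Y)=\frac{\varepsilon^2}2\operatorname{Var}\langle v,X\rangle+o(\varepsilon^2)$ [19]. The assumption therefore gives $C\preceq\sigma^2I$.

Let $f_\sigma$ be the convolution of $f$ with $\mathcal N(0,\sigma^2I)$. Then $\nabla^2\log f_\sigma(m)=\sigma^{-4}(C-\sigma^2I)\preceq0$ for every $m$. So $f_\sigma$ is log-concave, and so is its pointwise limit $f$ as $\sigma\to0$. □

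## 6 Proof of Theorem 2

Under Condition B the density $p(x|y)$ need not be strongly log-concave, so Lemma 4 is unavailable. Instead we show that its potential is uniformly convex when distance is measured by the score itself.

Put $\Psi=H-\frac12y^T\Lambda y$. This function is jointly convex, and $\nabla^2_{yy}\Psi\preceq D^2$. By Prékopa–Leindler, $\int fe^{-\Psi}dx$ is log-concave in $y$, so $Y$ is $\Lambda$-log-concave.

For all $x,x',y,z$, the upper Hessian bound and joint convexity give
$$\begin{aligned}\Psi(x,y)+\langle\nabla_y\Psi(x,y),z\rangle+\tfrac12|Dz|^2&\ge\Psi(x,y+z)\\&\ge\Psi(x',y)+\langle\nabla_x\Psi(x',y),x-x'\rangle+\langle\nabla_y\Psi(x',y),z\rangle .\end{aligned}$$
Fix $y$ and drop it from the notation. Using (7) and optimizing over $z$, we obtain
$$\Psi(x)-\Psi(x')-\langle\nabla\Psi(x'),x-x'\rangle\ge\tfrac12|s(x)-s(x')|^2.$$
Let $x_\varepsilon=(1-\varepsilon)x_0+\varepsilon x_1$. Apply this inequality with $x'=x_\varepsilon$ and $x=x_0,x_1$, and average with weights $1-\varepsilon,\varepsilon$. The gradient terms cancel. Minimizing the right side over the value of $s(x_\varepsilon)$ leaves

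$$\Psi(x_\varepsilon)\le(1-\varepsilon)\Psi(x_0)+\varepsilon\Psi(x_1)-\tfrac12\varepsilon(1-\varepsilon)|s(x_0)-s(x_1)|^2.\tag{14}$$

**Lemma 5** *Let $\Psi:\mathbb R^{n_x}\to\mathbb R$ and $s:\mathbb R^{n_x}\to\mathbb R^n$ be continuous and satisfy (14) for all $x_0,x_1$ and $\varepsilon\in[0,1]$. Let $X$ have density proportional to $fe^{-\Psi}$, with $f$ log-concave, and suppose $Es(X)=0$. Then every finite $T$ satisfies*
$$E\big|E[s(X)|T]\big|^2\le n\big(1-e^{-2I(T;X)/n}\big).$$

The bound involves only the dimension of $s$, however large $n_x$ is. In our setting $s$ has at most $n$ nonzero coordinates, so $\operatorname{tr}Q(y)\le n$ and $J$ is bounded. Applying the lemma to a single coordinate gives $\kappa_i<1$. Thus (10) holds. Averaging the lemma over $y$ and using concavity,

$$\bar\kappa:=\frac1n\sum_{i\le n}\kappa_i\le1-e^{-2I(T;X|Y)/n}.\tag{15}$$

By (10), (15) and $\gamma_i\le\gamma_1$,
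$$I(T;Y)\le\tfrac n2\log(1+\gamma_1\bar\kappa),\qquad I(T;X|Y)\ge-\tfrac n2\log(1-\bar\kappa).$$
Lemma 1 and (6), applied to $n$ eigenvalues equal to $\lambda_1$, give (4).

For the last claim put $c=e/(e-1)$. The convex function $-\log(1-\tau/c)$ equals $\tau$ at $\tau=0$ and $\tau=1$, so it is at most $\tau$ in between. With (15), this gives
$$b(\kappa/c)\le\tfrac12\sum_i\kappa_i\le I(T;X|Y).$$
The value of $a$ is unchanged when $(\gamma,\kappa)$ is replaced by $(c\gamma,\kappa/c)$. Lemma 1 for the eigenvalues $\lambda'$ finishes the proof. □

## 7 Proof of Lemmas

### 7.1 Proof of Lemma 2

Positivity holds because $H$ is finite and every value of $T$ has positive probability.

Under Condition A we have $\|M\|\le1$. For $y$ in a bounded set, it follows that $|\nabla_yH(x,y)|\le C+|x|$ and $f(x)e^{-H(x,y)}\le Ce^{C|x|-|x|^2/2}$. Dominated convergence gives the regularity claims. If $\rho_i=0$, then $M^TM\preceq D^2$ gives $Me_i=0$.

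Under Condition B, $Z$ is finite at some $y_0$, because (2) is integrable. Prékopa–Leindler gives $Z(y)Z(2y_0-y)\le Z(y_0)^2$, so $Z$ is finite everywhere. The function $f(x)e^{-H(x,y)+|y|^2/2}$ is convex in $y$. Its difference quotients in $y$ are therefore monotone in the step, and lie between the integrable quotients with steps $\pm1$. This justifies differentiating under the integral, with or without the factor $p(t|x)$. The resulting integrals are convex and differentiable, hence $C^1$.

Finally, if $\rho_i=0$, the positive semidefinite matrix $\nabla^2\Psi$ has a zero diagonal entry at $y_i$. Its corresponding column vanishes, so again $Me_i=0$. □

### 7.2 Proof of Lemma 3

The vector $P^{1/2}Y$ is $K$-log-concave with $K=P^{-1/2}\Lambda P^{-1/2}$, so (F1) applies to $\varphi$. Draw $T$ from $G$ with probabilities $q_t(G)=p(t|P^{-1/2}\varphi(G))$. Then $I(T;G)=I(T;Y)$.

The conditional density of $G$ given $T$ has logarithmic gradient $-KG+\nabla\log q_T(G)$. The two terms are uncorrelated, since $\sum_t\nabla q_t=0$. By the chain rule, the average Fisher information of this density is
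$$\operatorname{tr}K+E\operatorname{tr}\big[\nabla\varphi(G)^2P^{-1/2}J(Y)P^{-1/2}\big]=\operatorname{tr}\big(P^{-1}(\Lambda+\bar J)\big)-\Delta .$$
Here $\Delta\ge0$ because $(\nabla\varphi)^2\preceq I$. Apply (F2) to each conditional density, average over $T$, and subtract from $2h(G)=n_y\log(2\pi e)+\log\det(\Lambda^{-1}P)$. This gives (9). The last claim is the choice $P=\Lambda+\bar J$. □

### 7.3 Proof of Lemma 4

We first represent $s(X)$ as a conditional mean of a standard Gaussian vector. For linear $s$ this is Hargé's convex comparison [20], and the martingale argument below is a standard one.

Let $B$ be a Brownian motion in $\mathbb R^{n_x}$. By (F1) we may write $X=\varphi(B_1)$, where $\xi=s\circ\varphi$ is 1-Lipschitz. The Clark–Ocone formula gives
$$s(X)=\int_0^1\Gamma_\tau\,dB_\tau,\qquad\Gamma_\tau=E[\nabla\xi(B_1)|B_\tau],\qquad\Gamma_\tau\Gamma_\tau^T\preceq I.$$
With an independent Brownian motion $B'$ in $\mathbb R^n$, set
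$$G=s(X)+\int_0^1(I-\Gamma_\tau\Gamma_\tau^T)^{1/2}dB'_\tau .$$
By Lévy's characterization, $G\sim\mathcal N(0,I)$. Also $E[G|X]=s(X)$, so the exponential bound follows from Jensen's inequality.

Now draw $T$ from $X$, so that $T\to X\to G$. Then $E[G|T]=E[s(X)|T]$, and $G-E[G|T]$ has covariance $I-Q$. Since Gaussians maximize entropy at a given covariance,
$$I(T;X)\ge I(T;G)\ge h(G)-h\big(G-E[G|T]\big)\ge\ell(Q).$$
The left side is finite, so $Q\prec I$. □

### 7.4 Proof of Lemma 5

Write $q=E|E[s(X)|T]|^2$ and $r=I(T;X)$. We may assume that $f$ is supported in a closed ball $\mathcal B$. Indeed, restrict $X$ to a large ball, keep $p(t|x)$, and recenter $s$. This preserves (14), and the new values of $q$ and $r$ converge to the original ones as the ball grows.

*Step 1: dimension at most $n$.* Suppose that $X$ has law proportional to $e^{-\Psi}\nu$, with $Es(X)=0$, where $\nu$ is a log-concave measure on $\mathcal B$ whose support has dimension $d\le n$. The case $d=0$ is trivial. Otherwise $X$ has a density $e^{-V}$ on a $d$-dimensional affine space, and $V$ satisfies (14) there.

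Let $X_0$ be a copy of $X$ independent of $T$. Let $\varphi_t$ be the Brenier map from $p(x)$ to $p(x|t)$, and put
$$X_1=\varphi_T(X_0),\qquad X_\varepsilon=(1-\varepsilon)X_0+\varepsilon X_1.$$
Then $(T,X_1)$ is distributed as $(T,X)$. By (F3), $E\log\det\nabla\varphi_T(X_0)=-r$. The function $\tau\mapsto\log(1-\varepsilon+\varepsilon e^\tau)$ is convex. Applying Jensen's inequality to the logarithms of the eigenvalues of $\nabla\varphi_T(X_0)$, we get from (F3)
$$h(X_\varepsilon|T)\ge h(X)+d\log\big(1-\varepsilon+\varepsilon e^{-r/d}\big).$$
On the other hand, $EV(X_0)=EV(X_1)=h(X)$. Nonnegativity of relative entropy and (14) give
$$h(X_\varepsilon|T)\le EV(X_\varepsilon)\le h(X)-\tfrac12\varepsilon(1-\varepsilon)E|s(X_1)-s(X_0)|^2.$$
Comparing the two bounds as $\varepsilon\to0$,
$$\tfrac12E|s(X_1)-s(X_0)|^2\le d(1-e^{-r/d})\le n(1-e^{-r/n}).$$

Let $v=E|s(X)|^2$, which we may assume positive. Since $s(X_0)$ is centered and independent of $T$,
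$$E\langle s(X_1),s(X_0)\rangle=E\big\langle s(X_1)-E[s(X_1)|T],\,s(X_0)\big\rangle\le\sqrt{(v-q)v}.$$
Therefore

$$v-\sqrt{v(v-q)}\le n(1-e^{-r/n}).\tag{16}$$

This holds for every finite $T$. Along increasingly fine quantizations of $X$ we have $q\to v$, so $v\le n$. The left side of (16) equals $q/(1+\sqrt{1-q/v})$, which is nonincreasing in $v$. We may thus replace $v$ by $n$, and rearranging gives $q\le n(1-e^{-2r/n})$.

*Step 2: a linear form of the claim.* Return to the original $X$ and $T$. Put
$$u_t=E[s(X)|T=t],\qquad w=e^{2r/n},\qquad c_w=n(w-1-\log w).$$
The claim is equivalent to $wq-2r\le c_w$. Define the continuous function
$$\Phi(x)=2\log\sum_tp(t)\exp\big(w\langle u_t,s(x)\rangle-\tfrac w2|u_t|^2\big).$$
By the Gibbs variational formula, $\Phi(x)$ is the maximum, over probability vectors $\pi$, of

$$\sum_t\pi_t\Big(2w\langle u_t,s(x)\rangle-w|u_t|^2-2\log\frac{\pi_t}{p(t)}\Big).\tag{17}$$

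Taking $\pi_t=p(t|x)$ gives $wq-2r\le E\Phi(X)$. So it suffices to show $E\Phi(X)\le c_w$.

This inequality holds for every $X'$ of the kind treated in Step 1. To see it, use the maximizer of (17) as an encoder $T'$ of $X'$, with corresponding quantities $q',r'$. The first two terms of (17) contribute at most $wq'$ in expectation, and the third at most $-2r'$. By Step 1,

$$E\Phi(X')\le wn(1-e^{-2r'/n})-2r'\le c_w.\tag{18}$$

*Step 3: reduction to dimension $n$.* We use localization with several constraints, in the manner of Fradelizi and Guédon [21]. Let $\mathcal P$ be the set of log-concave probability measures $\nu$ on $\mathcal B$ with $\int se^{-\Psi}d\nu=0$. It contains the normalization of $f\,dx$, and it is weakly compact by (F4). We must show that the continuous linear functional
$$L(\nu)=\int(\Phi-c_w)e^{-\Psi}d\nu$$
is nonpositive on $\mathcal P$. Among its maximizers, choose one, $\nu$, whose covariance has the smallest trace. Let $\bar x$ be its mean and $d$ the dimension of its support.

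Suppose $d>n$. For unit vectors $\theta$ parallel to the affine hull of the support, consider
$$\theta\mapsto\int_{\langle x-\bar x,\theta\rangle\ge0}s\,e^{-\Psi}d\nu\in\mathbb R^n.$$
This map is continuous and odd on a sphere of dimension $d-1\ge n$. By the Borsuk–Ulam theorem it has a zero. The normalized restrictions of $\nu$ to the two corresponding half-spaces belong to $\mathcal P$, and $\nu$ is a proper convex combination of them. So both maximize $L$. Their means differ, so at least one has a covariance of smaller trace than $\nu$, a contradiction.

Hence $d\le n$, and (18) gives $L(\nu)\le0$. □
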